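\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{example}[Theorem]{Example}

\title{A short proof of the turnpike property in an eigenvalue optimization~problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaminer, Kriecherbauer, Gr\"une, and Margaliot proved a turnpike property for the
parameters that minimize the Perron root of a tri-diagonal matrix associated with the
ribosome flow model. We give a short and self-contained proof of their theorem. After
scaling, the optimal parameters solve a fixed point equation that involves only the ratios
of neighboring entries. This equation obeys a comparison principle, and the turnpike
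estimate follows by substituting one explicit vector. The proof also gives smaller
constants and removes a restriction on the dimension.
\end{abstract}

\section{Introduction}

A solution of an optimization problem has a turnpike property if it is almost constant,
except for short transients at its two ends. This notion comes from mathematical economics
and is now a standard topic in optimal control (see the survey~\cite{FauG22}). Kaminer,
Kriecherbauer, Gr\"une, and Margaliot~\cite{KKGM} established such a property in an
eigenvalue optimization problem, namely, the problem of dividing a fixed budget among the
transition rates of the ribosome flow model~(RFM) so as to maximize protein production.
Ref.~\cite{multi} applied their theorem to networks of RFMs.

The proof in~\cite{KKGM}, which is the only one that we are aware of, builds on the theorem
of Zarai and Margaliot~\cite{ZM14,ZM17} that the optimal rates are symmetric and increase
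towards the middle of the chain. It transforms the Perron vector into an orbit of a quadratic
recursion with an unknown parameter, bounds this parameter from both sides, and estimates the
orbit by two inductions. The estimates are then transferred back to the rates, with even and
odd dimensions treated separately.

Here we eliminate the Perron vector at the outset. What remains is an equation for the scaled
rates with no unknown parameter, and its solution can be bounded by looking at a single
extremal index. The proof needs no monotonicity of the rates, no induction, and no
distinction between even and odd dimensions. Uniqueness and symmetry of the optimal solution
are obtained along the way. The only results that we quote are two textbook facts on
eigenvalues.

Several ingredients come from earlier work. The first-order optimality condition appears
in~\cite{rfm_max}, and the fixed point equation is a rearrangement of identities
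in~\cite{ZM14} (see Section~\ref{sec:rfm}). The test vector used for the upper bound on the
Perron root is taken from~\cite[Remark~10]{KKGM}, and lower bounds made of repeated square
roots occur in~\cite[Lemma~20]{KKGM}. Comparing two positive vectors through their maximal
ratio is a classical device in the theory of positive operators (see, e.g.,~\cite{Kras}).
Our contribution is the observation that this device applies to the equation for the rates,
and that it yields the entire theorem.

Section~\ref{sec:problem} recalls the problem and its connection to the~RFM. The results are
stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:num} contains two examples, and Section~\ref{sec:disc} a brief discussion.

Throughout, $\R^m_{>0}$ is the set of vectors with $m$ positive entries, and $1_m$ is the
all-ones vector. Inequalities between vectors are understood entrywise. We write $\sigma(A)$
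for the largest eigenvalue of a symmetric matrix~$A$.

\section{Eigenvalue optimization problem}\label{sec:problem}

For $\lambda=\begin{bmatrix}\lambda_0&\dots&\lambda_n\end{bmatrix}^\top\in\R^{n+1}_{>0}$, let
\[
B(\lambda):=\begin{bmatrix}
0&\lambda_0^{-1/2}&&&\\
\lambda_0^{-1/2}&0&\lambda_1^{-1/2}&&\\
&\ddots&\ddots&\ddots&\\
&&\lambda_{n-1}^{-1/2}&0&\lambda_n^{-1/2}\\
&&&\lambda_n^{-1/2}&0
\end{bmatrix}.
\]
We number the rows and columns of this matrix from $0$ to $n+1$.

\begin{Problem}\label{prob}
Minimize $\sigma(B(\lambda))$ over all $\lambda\in\R^{n+1}_{>0}$ with
$\sum_{i=0}^n\lambda_i\le n+1$.
\end{Problem}

We use two standard facts. First, $B(\lambda)$ is nonnegative and irreducible, so
$\sigma(B(\lambda))$ is positive and simple, it has a positive unit eigenvector~$v$ (the
Perron vector), and no other eigenvalue has a positive eigenvector~\cite[Chapter~8]{HJ}.
Second, a simple eigenvalue of a smoothly varying symmetric matrix~$A$ is differentiable,
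with derivative $v^\top A'v$, where $v$ is a corresponding unit
eigenvector~\cite[Section~6.3]{HJ}. In our case this reads
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial\lambda_i}\sigma(B(\lambda))=-\lambda_i^{-3/2}v_iv_{i+1},
\quad i=0,\dots,n.
\end{equation}

\begin{Remark}[Existence of an optimal solution]\label{rem:exist}
The Rayleigh quotient of the vector with ones in positions $i$ and $i+1$, and zeros elsewhere,
gives $\sigma(B(\lambda))\ge\lambda_i^{-1/2}$. Hence the feasible vectors with
$\sigma(B(\lambda))\le\sigma(B(1_{n+1}))$ form a nonempty compact subset of $\R^{n+1}_{>0}$,
and a minimizer~$\bar\lambda$ exists. We write $\bar\sigma:=\sigma(B(\bar\lambda))$. Since
$B(s\lambda)=s^{-1/2}B(\lambda)$ for $s>0$, every minimizer satisfies
\begin{equation}\label{eq:budget}
\sum_{i=0}^n\bar\lambda_i=n+1.
\end{equation}
\end{Remark}

\subsection{Connection to the ribosome flow model}\label{sec:rfm}

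This subsection provides background and is not used in the proofs. The RFM describes the
ribosome densities $x_1,\dots,x_n$ along an mRNA molecule by
\[
\dot x_i=\lambda_{i-1}x_{i-1}(1-x_i)-\lambda_ix_i(1-x_{i+1}),\quad i=1,\dots,n,
\]
with $x_0\equiv1$ and $x_{n+1}\equiv0$. At its steady state~$e$, all the flows
$\lambda_ie_i(1-e_{i+1})$ are equal to the protein production rate~$R$. Ref.~\cite{rfm_max}
showed that $R=(\sigma(B(\lambda)))^{-2}$, so Problem~\ref{prob} asks for the maximal
production rate $\bar R=\bar\sigma^{-2}$.

Ref.~\cite[Proposition~2]{ZM14} proved that
$\bar e_i/(1-\bar e_i)=\bar\lambda_i/\bar\lambda_{i-1}$ at the optimum, and then eliminated
the rates to obtain a recursion for the densities. Eliminating the densities instead leads to
the equation in Lemma~\ref{lem:fixed} below. We will derive this equation directly from the
matrix~$B$.

\section{Main results}\label{sec:main}

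Let
\[
c:=\ln(7/4)=0.5596\ldots,
\]
and note that $c<4/7$ and $c<\ln(2)$.

\begin{Theorem}\label{thm:main}
For every $n>1$, Problem~\ref{prob} has a unique solution~$\bar\lambda$, and
$\bar\lambda_i=\bar\lambda_{n-i}$ for all~$i$. The minimal Perron root satisfies
\begin{equation}\label{eq:sigma}
2\sqrt{1-\frac{4c}{n+1}}<\bar\sigma<2\sqrt{1-\frac1{n+1}},
\end{equation}
and for all $i=0,1,\dots,\lfloor n/2\rfloor$ we have
\begin{equation}\label{eq:rates}
\frac4{\bar\sigma^2}\left(1-\frac c{2^i}\right)<\bar\lambda_i<\frac4{\bar\sigma^2}
\end{equation}
and
\begin{equation}\label{eq:abs}
0<\frac4{\bar\sigma^2}-\bar\lambda_i<\frac1{2^i}.
\end{equation}
\end{Theorem}

This contains every assertion of~\cite[Theorem~12]{KKGM}. Indeed, that theorem
states~\eqref{eq:sigma} and~\eqref{eq:rates} with the larger constant $\ln(2)$ in place
of~$c$, and with $\frac43\ln(2)$ at the index $i=n/2$ when $n$ is even. For odd~$n$ it also
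states that the two middle rates are equal, which is a case of the symmetry above. Finally, it
states~\eqref{eq:abs} for $n\ge36$. The cases $2\le n\le35$ of~\eqref{eq:abs} were checked
numerically in~\cite[Section~V]{KKGM}.

The method has two by-products, neither of which is needed for Theorem~\ref{thm:main}.

\begin{Proposition}\label{prop:extra}
Let $n>1$ and $\alpha:=2-\sqrt3$. Then
\begin{equation}\label{eq:alpha}
\bar\lambda_i>\frac4{\bar\sigma^2}\left(1-(\alpha^i+\alpha^{n-i})\ln(2)\right),
\quad i=0,\dots,n.
\end{equation}
Also, the minimal Perron roots in consecutive dimensions satisfy
\begin{equation}\label{eq:mono}
(n+1)\,\bar\sigma^2(n)<(n+2)\,\bar\sigma^2(n+1).
\end{equation}
\end{Proposition}

It was noted in~\cite[Remark~19]{KKGM} that Hartman--Grobman theory gives any decay rate
larger than~$\alpha$, with a constant that is not explicit. Eq.~\eqref{eq:alpha} attains the
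rate~$\alpha$ itself. Eq.~\eqref{eq:mono} means that the optimal production rate per unit of
budget, $\bar R(n)/(n+1)$, strictly decreases with~$n$. This was observed numerically
in~\cite[Section~VI-D]{multi}, and left unproved there.

\section{Proofs}\label{sec:proofs}

For a vector $x\in\R^{n+1}_{>0}$ with entries $x_0,\dots,x_n$, we always set
$x_{-1}=x_{n+1}:=0$. Define $T:\R^{n+1}_{>0}\to\R^{n+1}_{>0}$ by
\[
T_i(x):=\frac14\left(1+\frac{x_{i-1}}{x_i}\right)\left(1+\frac{x_{i+1}}{x_i}\right),
\quad i=0,\dots,n.
\]
We need two auxiliary results. The first removes the Perron vector from the optimality
conditions.

\begin{Lemma}\label{lem:fixed}
If $\bar\lambda$ solves Problem~\ref{prob} then $y:=\bar\sigma^2\bar\lambda/4$ satisfies
$y=T(y)$.
\end{Lemma}

\begin{proof}
Let $v$ be the Perron vector of $B(\bar\lambda)$. By the Lagrange multiplier rule, the
derivatives~\eqref{eq:deriv} at $\bar\lambda$ have a common value $-\mu<0$, that is,
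\begin{equation}\label{eq:lagr}
\bar\lambda_i^{-1/2}v_iv_{i+1}=\mu\bar\lambda_i,\quad i=0,\dots,n.
\end{equation}
Multiplying row $j$ of $\bar\sigma v=B(\bar\lambda)v$ by $v_j$ thus gives
\[
\bar\sigma v_j^2=\mu(\bar\lambda_{j-1}+\bar\lambda_j),\quad j=0,\dots,n+1.
\]
Take the product of these equations for $j=i$ and $j=i+1$. Since
$(v_iv_{i+1})^2=\mu^2\bar\lambda_i^3$ by~\eqref{eq:lagr}, we get
\[
\bar\sigma^2\bar\lambda_i^3
=(\bar\lambda_{i-1}+\bar\lambda_i)(\bar\lambda_i+\bar\lambda_{i+1}),\quad i=0,\dots,n.
\]
Dividing by $4\bar\lambda_i^2$ yields $y_i=T_i(\bar\lambda)=T_i(y)$.
\end{proof}

The second is a comparison principle.

\begin{Lemma}\label{lem:comp}
If $w,z\in\R^{n+1}_{>0}$ satisfy $w\le T(w)$ and $T(z)\le z$ then $w\le z$.
\end{Lemma}

\begin{proof}
Pick $j\in\{0,\dots,n\}$ that maximizes $w_j/z_j$. Then $w_{j\pm1}/w_j\le z_{j\pm1}/z_j$, so
\[
w_j\le T_j(w)\le T_j(z)\le z_j.
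\]
Thus the maximal ratio is at most one.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

\emph{Step 1: uniqueness and symmetry.}
By Lemma~\ref{lem:comp}, $T$ has at most one fixed point. Hence the vector $y$ in
Lemma~\ref{lem:fixed} is unique, and so is $\bar\lambda=4y/\bar\sigma^2$. Reversing the order
of the entries of a fixed point gives a fixed point, so $\bar\lambda_i=\bar\lambda_{n-i}$.

\medskip
\emph{Step 2: the upper bound on the rates.}
Let $j$ be the first index at which $y$ attains its maximal entry. Then $y_{j-1}<y_j$ and
$y_{j+1}\le y_j$, so $y_j=T_j(y)<1$. Thus $y_i<1$ for all~$i$.

\medskip
\emph{Step 3: the lower bound on the rates.}
Let $d_i:=\min\{i,n-i\}$ and
\begin{equation}\label{eq:w}
w_i:=(4/7)^{2^{-d_i}}=\exp(-c\,2^{-d_i}),\quad i=0,\dots,n.
\end{equation}
If $0<i<n$ then $d_{i\pm1}\ge d_i-1$, so $w_{i\pm1}\ge w_i^2$, and
\[
T_i(w)\ge\frac{(1+w_i)^2}4\ge w_i.
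\]
If $i\in\{0,n\}$ then, as $n>1$ gives $d_1=d_{n-1}=1$,
\[
T_i(w)=\frac{1+\sqrt{7/4}}4>0.58>\frac47=w_i.
\]
Lemma~\ref{lem:comp} now gives $w\le y$. Together with Step~2, we have
\begin{equation}\label{eq:y}
1-c\,2^{-d_i}<w_i\le y_i<1,\quad i=0,\dots,n.
\end{equation}
For $i\le\lfloor n/2\rfloor$ we have $d_i=i$, so this proves~\eqref{eq:rates}.

\medskip
\emph{Step 4: averaging.}
By~\eqref{eq:budget}, $\bar\sigma^2/4$ is the average of $y_0,\dots,y_n$. Since
$\sum_{i=0}^n2^{-d_i}<4$, averaging~\eqref{eq:y} gives the lower bound in~\eqref{eq:sigma}.
Averaging $y_i\ge w_i\ge4/7>c$ gives $4c/\bar\sigma^2<1$, so~\eqref{eq:abs} follows
from~\eqref{eq:rates}.

\medskip
\emph{Step 5: the upper bound on the Perron root.}
The vector
$\tilde\lambda:=\frac{n+1}n\begin{bmatrix}1/2&1&\dots&1&1/2\end{bmatrix}^\top$ is feasible, and
$\begin{bmatrix}1&\sqrt2&\dots&\sqrt2&1\end{bmatrix}^\top$ is a positive eigenvector of
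$B(\tilde\lambda)$ with eigenvalue $2\sqrt{n/(n+1)}$. Hence $\bar\sigma\le2\sqrt{n/(n+1)}$.
Equality would make $\tilde\lambda$ optimal, with $y_1=1$, contradicting Step~2. This proves
the upper bound in~\eqref{eq:sigma}, and with it the theorem. \qed

\subsection{Proof of Prop.~\ref{prop:extra}}

Let $h_i:=\alpha^i+\alpha^{n-i}$ and $u_i:=2^{-h_i}$ for $i=0,\dots,n$. If $0<i<n$ then
$h_{i-1}+h_{i+1}=4h_i$, because $\alpha+\alpha^{-1}=4$. The inequality $1+t\ge2\sqrt t$ then
gives
\[
T_i(u)\ge\frac{\sqrt{u_{i-1}u_{i+1}}}{u_i}=u_i.
\]
Also, $h_0>1$ and $h_0-h_1=(1-\alpha)(1-\alpha^{n-1})>0$, so $T_0(u)>1/2>u_0$. By symmetry,
$T_n(u)>u_n$. Lemma~\ref{lem:comp} yields $y_i\ge u_i>1-h_i\ln(2)$, which
is~\eqref{eq:alpha}.

Now let $y'\in\R^{n+2}_{>0}$ be the vector given by Lemma~\ref{lem:fixed} with $n+1$ in place
of~$n$, and let $z$ be obtained from $y'$ by deleting its last entry. The deletion does not
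affect $T_0,\dots,T_{n-1}$ and it decreases~$T_n$, so $T(z)\le z$. By Lemma~\ref{lem:comp},
$y\le z$. Therefore $\sum_{i=0}^ny_i<\sum_{i=0}^{n+1}y_i'$, and by~\eqref{eq:budget} this
is~\eqref{eq:mono}. \qed

\section{Numerical examples}\label{sec:num}

Two examples illustrate the fixed point $y$ and its lower bound~$w$.

\begin{example}
Let $n=3$, so that $y=\begin{bmatrix}y_0&y_1&y_1&y_0\end{bmatrix}^\top$. With $t:=y_1/y_0$,
the equation $y=T(y)$ becomes $4y_0=1+t$ and $4y_1=2(1+t)/t$. Dividing gives $t=\sqrt2$, so
\[
y_0=\frac{1+\sqrt2}4\approx0.6036,\qquad y_1=\frac{2+\sqrt2}4\approx0.8536.
\]
The lower bounds in~\eqref{eq:w} are $w_0\approx0.5714$ and $w_1\approx0.7559$. Averaging the
$y_i$s gives $\bar\sigma=1+1/\sqrt2\approx1.7071$, in agreement with the value computed
in~\cite[Section~V]{KKGM}.
\end{example}

\begin{example}
Let $n=20$. The values of $\bar\sigma$ and $\bar\lambda$ reported in~\cite[Section~V]{KKGM}
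give, to three digits,
\[
\begin{array}{c|ccccc}
i&0&1&2&3&4\\ \hline
y_i&0.612&0.885&0.968&0.992&0.998\\
w_i&0.571&0.756&0.869&0.932&0.966
\end{array}
\]
\end{example}

\section{Discussion}\label{sec:disc}

The equation $y=T(y)$ explains both the level of the turnpike and the transients. The constant
vector $1_{n+1}$ satisfies it at every index except the first and the last, where one neighbor
is missing. The comparison principle shows that the effect of these two defects decays
geometrically with the distance from the ends.

The proofs of the two lemmas make little use of the fact that $B(\lambda)$ is the weighted
adjacency matrix of a path. A natural topic for further study is the same optimization problem
on other connected graphs, where one may ask whether the optimal weights have a turnpike
structure along every long chain of vertices of degree two.

\end{document}
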